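\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{The Exact Amplification of Rounding Errors in\\ Mapped Chebyshev Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chebyshev differentiation amplifies errors in the data most strongly at the
edges of the interval. The edges are also where the Kosloff--Tal-Ezer mapping
damps errors most strongly, and we ask whether they remain the worst points
after mapping. Consider the $m$-th derivative of the mapped interpolant on
$n+1$ points with mapping parameter $\alpha$, and let
$\lambda=n\sqrt{1-\alpha^2}$. We prove that the edges remain the worst points if
$\lambda\ge\varphi^{5/2}(m+3)$ and $\lambda\ge\frac2\pi\log n+2$, where
$\varphi$ is the golden ratio. Under these conditions we find the largest
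amplification exactly. Neither $\varphi^{5/2}$ nor $2/\pi$ can be lowered. With
the customary parameter for double precision, the conditions hold for $m\le4$
and $27\le n\le2^{53}$.
\end{abstract}

\section{Introduction}

Let $\xi_j=\cos(j\pi/n)$, $0\le j\le n$, be the Chebyshev points and let
$\ell_j$ be their Lagrange cardinal polynomials. Given $0<\alpha<1$, put
$a=\arcsin\alpha$. The method of Kosloff and Tal-Ezer \cite{KT} samples a
function at $x_j=\arcsin(\alpha\xi_j)/a$ and interpolates by a polynomial in
$\xi=\sin(ax)/\alpha$. If each sample may be in error by $\epsilon$, the
largest possible error in the $m$-th derivative of the interpolant at $x$ is
$\epsilon\Lambda_m(x)$, where
\[
\Lambda_m(x)=\sum_{j=0}^n\left|\frac{d^m}{dx^m}\,
\ell_j\!\left(\frac{\sin ax}{\alpha}\right)\right|.
\]
The values $\Lambda_m(x_j)$ are the absolute row sums of the differentiation
matrix of order $m$.

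Without the mapping, this quantity is largest at $x=\pm1$, where it equals
\[
T_n^{(m)}(1)=\frac{n^2(n^2-1^2)\cdots(n^2-(m-1)^2)}{(2m-1)!!}.
\]
That is the inequality of Duffin and Schaeffer \cite{DS41}. Don and Solomonoff
\cite{DonSol} found that the mapping reduces the growth from $n^{2m}$ to about
$(n\log(1/u))^m$ if $\alpha$ is tied to the unit roundoff $u$ by
\begin{equation}\label{eq:balance}
\left(\frac{1-\sqrt{1-\alpha^2}}{\alpha}\right)^n=u.
\end{equation}
Viswanath \cite{V} argued that \eqref{eq:balance} is appropriate for every $m$
by estimating errors at the edge $\xi=1$ and pulling them back through the
mapping.

The pull-back raises a question. The factor $d\xi/dx$ is smaller at the edges
than at the center by $\sqrt{1-\alpha^2}$, which is about $\log(1/u)/n$ for
large $n$. The higher derivatives of the mapping, moreover, enter the chain
rule with mixed signs. Are the edges still the worst points after mapping?

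We show that the answer is governed by $\lambda=n\sqrt{1-\alpha^2}$. Let
$\varphi=(1+\sqrt5)/2$, so that $\varphi^{5/2}=3.3301\ldots$, and suppose that
$m\ge1$ and
\begin{align}
\lambda&\ge\varphi^{5/2}(m+3),\label{eq:H1}\\
\lambda&\ge\tfrac2\pi\log n+2.\label{eq:H2}
\end{align}
Then
\begin{equation}\label{eq:main}
\max_{-1\le x\le1}\Lambda_m(x)=\Lambda_m(\pm1)
=\frac{d^m}{dx^m}\,T_n\!\left(\frac{\sin ax}{\alpha}\right)\bigg|_{x=1}.
\end{equation}
In particular, the right side is the $\infty$-norm of the differentiation
matrix, and an alternating error $(-1)^j\epsilon$ is the worst possible. If
either $\varphi^{5/2}$ or $2/\pi$ is replaced by a smaller number, the maximum
can move into the interior, no matter how much the additive constants are
increased. The additive constants themselves are not claimed to be optimal.

Equation \eqref{eq:main} is an inequality of Duffin--Schaeffer type for
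polynomials in $\sin t$ on $[-a,a]$. The closest earlier results concern
general trigonometric polynomials that are bounded on a whole interval shorter
than the period. Videnskii \cite{Vid} found the exact bound for the first
derivative, with the same extremal function. For higher derivatives, Kalmykov
and Nagy \cite{KN} obtained asymptotically sharp bounds when the set and the
order are fixed and the degree tends to infinity; see also \cite{TZ,KNT}. Those
results do not apply under \eqref{eq:balance}, because $[-a,a]$ varies with $n$
and the gap between it and its reflection in $\pi/2$ closes at the rate $1/n$.
Here the bound is exact, the function is constrained only at the grid points,
and $m$ may grow in proportion to $\lambda$.

Our subject is the amplification of errors in the samples. We do not treat
errors made in computing the grid or the weights, or the variant of the method
that applies the first derivative matrix $m$ times.

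Section 2 treats a neighborhood of the edge and estimates the right side of
\eqref{eq:main}. Section 3 treats the interior and proves \eqref{eq:main}.
Section 4 shows that the two constants are sharp and specializes to
\eqref{eq:balance}.

\section{Rounding error at the edges}

We use the variable $t=ax$ and write
\[
\xi(t)=\frac{\sin t}{\alpha},\qquad \tau(t)=T_n(\xi(t)),\qquad c=\cot a.
\]
A real polynomial $p$ of degree at most $n$ is called \emph{admissible} if
$|p(\xi_j)|\le1$ for all $j$. Throughout, $p$ is admissible and
$f(t)=p(\xi(t))$. Thus $\Lambda_m(x)=a^m\max_p|f^{(m)}(ax)|$. Since $\Lambda_m$
is even, it is enough to consider $0\le t\le a$. Distance from the edge is
measured by $\sigma=n\sqrt{1-\xi(t)^2}$. We have $\lambda=n\cos a$ and
\begin{equation}\label{eq:basic}
n^2\xi'(t)^2=n^2c^2+\sigma^2,\qquad
\frac1{\lambda^2}=\frac1{n^2c^2}+\frac1{n^2}.
\end{equation}

We also need points $z\in(a,\pi/2)$ beyond the edge. There we write
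$\xi(z)=\cosh G$ and $\cos z=s\cos a$, with $G>0$ and $0<s<1$. Then
\begin{equation}\label{eq:gap}
\sinh G=c\sqrt{1-s^2},\qquad
G'=\frac{\xi'}{\sinh G}=\frac{s}{\sqrt{1-s^2}},\qquad
\frac{\tau'}{\tau}=nG'\tanh nG.
\end{equation}

Duffin and Schaeffer \cite{DS41} proved that $|p^{(k)}|\le|T_n^{(k)}|$ at the
zeros $z_i$ of $Q=T_n^{(k-1)}$, for $1\le k\le n$. Interpolation at these zeros
gives
\begin{equation}\label{eq:DS}
p^{(k)}(\xi)=\sum_i\epsilon_i\,\frac{Q(\xi)}{\xi-z_i},\qquad|\epsilon_i|\le1,
\end{equation}
and every $\epsilon_i$ equals $1$ when $p=T_n$.

We call a function \emph{real-rooted} if it is a nonconstant real trigonometric
polynomial all of whose complex zeros are real. By the product formula for the
sine, such a function is a locally uniform limit of real algebraic polynomials
that have only real zeros and whose degrees tend to infinity. It therefore
suffices to prove Lemmas \ref{lem:sign} and \ref{lem:mode} for algebraic
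polynomials of this kind.

\subsection{Signs of the derivatives}

The first lemma comes from integrating along a path of steepest descent.

\begin{lem}\label{lem:sign}
Let $g$ be real-rooted and positive on $[z_1,z_2]$, where $t<z_1<z_2$. Put
$\mu(z)=(z-t)g'(z)/g(z)$. If $m\ge1$ and $\mu(z_1)<m<\mu(z_2)$, then
$g^{(m-1)}(t)\ge0$ and $g^{(m)}(t)\ge0$.
\end{lem}

\begin{proof}
We may assume that $g=\sum g_kz^k$ is a polynomial of degree greater than $m$
and, after a small perturbation and a shift, that $t=0$ and $g(0)\ne0$. The
rational function $H(z)=g(z)/z^m$ satisfies $H'=(\mu-m)H/z$. Its restriction to
$[z_1,z_2]$ therefore has an interior minimum $H_0=H(z_0)>0$.

Since $H$ is a branched covering of the sphere, there is a continuous,
piecewise analytic path $z(v)$, $0\le v\le H_0$, with $H(z(v))=v$ and
$z(H_0)=z_0$. It avoids the poles $0$ and $\infty$. By reflecting parts of the
path, we may assume $\operatorname{Im}z(v)\ge0$. The end $z(0)$ is a zero of
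$g$ and hence real. Because $z_0$ is a local minimum on the real axis,
$\operatorname{Im}z(v)>0$ for $v$ just below $H_0$.

Follow the path from $z_0$ to $z(0)$ and return along its conjugate. This
closed curve has winding number $N\in\{0,1\}$ about $0$. The residue theorem
for $H\,dz/z$ and $H\,dz$, followed by integration by parts, gives
\[
Ng_m=\frac1\pi\int_0^{H_0}\arg z(v)\,dv,\qquad
Ng_{m-1}=\frac1\pi\int_0^{H_0}\operatorname{Im}z(v)\,dv,
\]
with $0\le\arg z\le\pi$. Both integrals are positive, so $N=1$ and
$g_m,g_{m-1}>0$.
\end{proof}

\begin{lem}\label{lem:near}
Assume \eqref{eq:H1}. If $0\le t\le a$ and $\sigma\le m$, then
$|f^{(m)}(t)|\le\tau^{(m)}(t)\le\tau^{(m)}(a)$.
\end{lem}

\begin{proof}
Let $\eta_i$ be the zeros of $T_n$ and put $g_i=\xi'\,T_n(\xi)/(\xi-\eta_i)$.
Each $g_i$ is real-rooted and positive on $(a,\pi/2)$. By \eqref{eq:DS},
$f'=\sum\epsilon_ig_i$ and $\tau'=\sum g_i$. It suffices to show that
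$g_i^{(m-1)}(t)\ge0$ and $g_i^{(m)}(t)\ge0$ when $0<\sigma\le m$. We apply
Lemma \ref{lem:sign}, using
\[
\frac{g_i'}{g_i}=nG'\tanh nG-\tan z-\frac{\xi'}{\xi-\eta_i}.
\]

As $z$ runs over $(a,\pi/2)$, $n\tanh G$ increases from $0$ to $\lambda$.
Choose $z_1$ with $n\tanh G=\sigma$, so that $\xi(t)=1/\cosh G(z_1)$. By the
concavity of $\xi$,
\[
\mu(z_1)<\frac{n(z_1-t)\xi'(z_1)}{\sinh G}
\le n\,\frac{\cosh G-1/\cosh G}{\sinh G}=\sigma\le m.
\]

Choose $z_2$ with $s=1/\varphi$. Then $1-s^2=1/\varphi$ and
$G'=\varphi^{-1/2}$. Also
\[
nG\ge n\tanh G\ge n\alpha\sinh G=\varphi^{-1/2}\lambda>2(m+3),
\]
and in particular $z_2>z_1$. We have
$z_2-a\ge\cos a-\cos z_2=\varphi^{-2}\cos a$ and $\tan z_2\le\varphi/\cos a$.
Concavity gives $\xi'/(\xi-\eta_i)\le1/(z_2-a)\le\varphi^2/\cos a$ at $z_2$.
Hence
\[
\frac{g_i'(z_2)}{g_i(z_2)}\ge
\frac{\varphi^{-1/2}\lambda\tanh nG-\varphi-\varphi^2}{\cos a}>0.
\]
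Multiplying by $z_2-t\ge\varphi^{-2}\cos a$, we get
$\mu(z_2)\ge(m+3)\tanh(2m+6)-\varphi^{-1}-1>m$.
\end{proof}

\subsection{Size of the derivatives}

The next lemma is a version of Darroch's rule for the mode of a sum of
Bernoulli variables \cite{Dar} in which negative probabilities are allowed. The
extremal argument is Hoeffding's \cite{Hoe}.

\begin{lem}\label{lem:mode}
Let $g=\sum g_kz^k$ be real-rooted and positive on $[0,r]$. If
$rg'(r)/g(r)>m$, then $0<g_{k-1}\le rg_k$ for $1\le k\le m$.
\end{lem}

\begin{proof}
For a polynomial $g$ of degree $N$, write
\[
\frac{g(rz)}{g(r)}=\prod_{i=1}^N(1-\pi_i+\pi_iz)=\sum_kP_kz^k,\qquad
\pi_i<1,\quad\sum\pi_i=\mu>m.
\]
The difference $P_k-P_{k-1}$ is symmetric in the $\pi_i$ and affine in each.
Minimize it over the compact set $\{\pi_i\le1,\ \sum\pi_i=\mu\}$, and take a
minimizer with as many coordinates equal to $1$ as possible.

Suppose that two other coordinates, say $\pi_1$ and $\pi_2$, differ. With their
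sum and the remaining coordinates held fixed, the function has the form
$A+B\pi_1\pi_2$. Minimality forces $B=0$, and then $\pi_1$ can be moved to $1$,
a contradiction. So at the minimizer the product is $z^j(1-q+qz)^{N-j}$ with
$q<1$.

If $j\ge k$, then $P_{k-1}=0\le P_k$. If $j<k$, then $(N-j)q>k-j$, and
\[
\frac{P_k}{P_{k-1}}=\frac{N-k+1}{k-j}\cdot\frac q{1-q}>1.
\]
Thus $g_{k-1}\le rg_k$, and positivity follows from $g_0>0$.
\end{proof}

We write
\[
\tau(a+h)=T_n(\cos h+c\sin h)=\sum_kb_k(c)h^k.
\]
For $k\le n$, $b_k$ is a polynomial in $c$ with leading term
$T_n^{(k)}(1)c^k/k!$. The golden ratio enters through the function
\begin{equation}\label{eq:X}
X(s)=\frac{s^2(1-s)}{1+s},\qquad
\frac{X'}{X}=-2D,\qquad D(s)=\frac1{1-s^2}-\frac1s.
\end{equation}
On $[0,1]$ it has its maximum $\varphi^{-5}$ at $s=1/\varphi$, and it decreases
from there to $X(1)=0$.

\begin{lem}\label{lem:size}
If \eqref{eq:H1} holds, then
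\[
e^{-3m^3/(2\lambda^2)}\le\frac{\tau^{(m)}(a)}{c^m\,T_n^{(m)}(1)}\le1.
\]
\end{lem}

\begin{proof}
The ratio is $1$ for $m=1$. Let $m\ge2$ and $m'=m+0.01$. We keep $n$ fixed, let
$c$ vary, and study $\Psi(c)=\log(b_m/c^m)$.

Take $1/\varphi\le s<1$ such that $v=m'(1+s)/(ns)<1$, and give $c$ the value
$c(s)$ defined by
\[
c(s)^2=\frac{v^2}{(1-v^2)(1-s^2)}.
\]
Let $z=a+r$ be the point with $\cos z=s\cos a$. By \eqref{eq:gap}, $\tanh G=v$
there. Moreover,
\[
\alpha^2\sinh^2G=\sin r\,\sin(z+a)\le r\alpha\cos a\,(\cosh G+s).
\]
Since $G'=s\cos a/(\alpha\sinh G)$, this yields
\[
rG'\ge\frac{s\sinh G}{\cosh G+s}\ge\frac{sv}{1+s}=\frac{m'}n.
\]
Also $nG\ge nv\ge2m'$. Therefore $r\tau'(z)/\tau(z)\ge m'\tanh2m'>m$, and Lemma
\ref{lem:mode} gives $0<b_{k-1}\le rb_k$ for $1\le k\le m$.

The function $\tau(a+h)$ satisfies $c\,\partial_c\tau=B(h)\,\partial_h\tau$,
where
\[
B(h)=\frac{\tan h}{1-c^{-1}\tan h}=h+\sum_{j\ge2}B_jh^j,\qquad B_j\ge0.
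\]
The series converges at $h=r$, with $B(r)=(\sin r)/s$. Comparing coefficients
of $h^m$, we find
$c\Psi'(c)=\sum_{j=2}^mB_j(m+1-j)b_{m+1-j}/b_m$. Hence, at $c=c(s)$,
\begin{equation}\label{eq:Psi}
0\le c\Psi'(c)\le m\left(\frac{B(r)}r-1\right)\le m\,\frac{1-s}s.
\end{equation}
Since $v$ decreases with $s$,
\begin{equation}\label{eq:cs}
\frac{d\log c(s)}{ds}=\frac{v'/v}{1-v^2}+\frac s{1-s^2}
\le\frac{v'}v+\frac s{1-s^2}=D(s).
\end{equation}

Now let $a$, $c$, $\lambda$ have their given values. By \eqref{eq:H1} there is
an $s_0\in[1/\varphi,1)$ with $X(s_0)=m'^2/\lambda^2$. At $s_0$ we have
$v=\cos a\sqrt{1-s_0^2}<1$ and $c(s_0)^2=\cos^2a/(1-v^2)\le c^2$. Also
$c(s)\to\infty$ as $s\to1$. So \eqref{eq:Psi} and \eqref{eq:cs} give
\[
0\le\Psi(\infty)-\Psi(c)\le\Psi(\infty)-\Psi(c(s_0))\le mI(s_0),\qquad
I(s)=\int_s^1\frac{1-w}w\,D(w)\,dw.
\]
By \eqref{eq:X}, $dI/dX=(1+s)/(2s^3)$, which increases with $X$. Thus $I$ is a
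convex function of $X$ that vanishes at $X=0$. Integration gives
\[
I(1/\varphi)=1-\log2+3\log\varphi-\varphi<0.1325.
\]
It follows that $I(s_0)\le0.1325\,\varphi^5m'^2/\lambda^2\le1.5\,m^2/\lambda^2$.
\end{proof}

Under \eqref{eq:H1}, $m^2/n^2\le\varphi^{-5}$, and so
$\prod_{i<m}(1-i^2/n^2)\ge e^{-0.4m^3/\lambda^2}$. Lemma \ref{lem:size}
therefore implies
\begin{equation}\label{eq:lower}
\tau^{(m)}(a)\ge\frac{(n^2c)^m}{(2m-1)!!}\,e^{-1.9m^3/\lambda^2}.
\end{equation}

\section{Rounding error in the interior}

To offset the growth of $\xi'$ away from the edge, we need bounds on $p^{(k)}$
that decay with $\sigma$. We use two more classical facts, in which $\|p\|$ is
the maximum of $|p|$ on $[-1,1]$. The first is the bound
$\|p\|\le1+\frac2\pi\log(n+1)$ for admissible $p$ \cite[Theorem 15.2]{Tre}.
Under \eqref{eq:H2} it gives
\begin{equation}\label{eq:Leb}
\|p\|\le\lambda-\tfrac12.
\end{equation}
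The second is the inequality of Schaeffer and Duffin \cite{SD38}: if
$S_n(\cos\theta)=\sin n\theta$, then
$|p^{(k)}|\le\|p\|\,|T_n^{(k)}+iS_n^{(k)}|$ on $(-1,1)$ for $1\le k\le n$.

\begin{lem}\label{lem:poly}
Let $0\le\xi<1$, $\sigma=n\sqrt{1-\xi^2}$, and $1\le k\le\sigma$. Then
\begin{align}
|p^{(k)}(\xi)|&\le\|p\|\left(1-\frac{k(k-1)}{\sigma^2}\right)^{-1/2}
\left(\frac{n^2}\sigma\right)^k,\label{eq:far}\\
|p^{(k)}(\xi)|&\le\sigma\sqrt{\frac{3(1+\sigma^2/n^2)}{4(2k-1)}}
\left(\frac{n^2}\sigma\right)^k,\label{eq:mid}\\
|p'(\xi)|&\le n^2/\sqrt\sigma.\label{eq:HF}
\end{align}
\end{lem}

\begin{proof}
Put $\xi=\cos\theta$ and $R=T_n\cos\gamma+S_n\sin\gamma$, with $\gamma$ real.
For $0\le l\le k$, the function $Q=R^{(l)}$ satisfies
\begin{equation}\label{eq:ode}
(1-\xi^2)Q''-(2l+1)\xi Q'+(n^2-l^2)Q=0.
\end{equation}
Hence $v(\theta)=\sin^l\theta\,Q(\cos\theta)$ satisfies $v''+qv=0$ with
$q=n^2-l(l-1)/\sin^2\theta$. The Sonin function $E=v'^2+qv^2$ is nondecreasing
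on $(0,\pi/2]$, because $E'=q'v^2$. We have
$R^{(i+2)}(0)=-(n^2-i^2)R^{(i)}(0)$ and $R'(0)^2+n^2R(0)^2=n^2$. Therefore
\begin{equation}\label{eq:sonin}
E(\theta)\le R^{(l+1)}(0)^2+n^2R^{(l)}(0)^2\le n^{2l+2}.
\end{equation}
Taking $l=k$, using $qv^2\le E$, and maximizing over $\gamma$ gives
\eqref{eq:far}.

Next take $\gamma=0$ and $l=k-1$. The Cauchy--Schwarz inequality applied to
\eqref{eq:DS} gives
\[
|p^{(k)}|^2\le W\sum_i\frac1{1-z_i},\qquad
W=Q^2\sum_i\frac{1-z_i}{(\xi-z_i)^2}=(1-\xi)(Q'^2-QQ'')+QQ'.
\]
Here $\sum1/(1-z_i)=Q'(1)/Q(1)\le n^2/(2k-1)$ by \eqref{eq:ode}. Eliminating
$Q''$ by \eqref{eq:ode} and changing to $v$, we obtain
\[
(1+\xi)\sin^{2l}\theta\;W
=v'^2-\frac{vv'}{\sin\theta}+\left(n^2-\frac{l^2-l\xi}{\sin^2\theta}\right)v^2
\le E+\frac{|vv'|}{\sin\theta}.
\]
Since $q\sin^2\theta=\sigma^2-l(l-1)\ge1$ and $2\sqrt q\,|vv'|\le E$, the right
side is at most $\frac32E\le\frac32n^{2k}$. Now \eqref{eq:mid} follows from
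$2/(1+\xi)\le2-\xi^2=1+\sigma^2/n^2$.

For \eqref{eq:HF}, apply the Cauchy--Schwarz inequality to \eqref{eq:DS} with
$k=1$ and weights $1-\xi\eta_i$. The Hermite--Fej\'er identity states that
\[
T_n(\xi)^2\sum_i\frac{1-\xi\eta_i}{(\xi-\eta_i)^2}=n^2.
\]
The other factor is
$\sum1/(1-\xi\eta_i)=T_n'(1/\xi)/(\xi T_n(1/\xi))\le n^2/\sigma$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $0\le t<a$ and $y=\xi'(t)$. If
$|p^{(k)}(\xi(t))|\le A\,\frac mk\,(n^2/\sigma)^k$ for $1\le k\le m$, then
\[
|f^{(m)}(t)|\le A\left(\frac{n^2y}\sigma\right)^m
\exp\left(\frac{m^2\sigma}{2\max(\lambda,\sigma)^2}\right).
\]
\end{lem}

\begin{proof}
Put $\nu=\max(1,y^{-2})$. The derivatives of $\xi$ of odd order have magnitude
$y$, and those of even order have magnitude at most $1$. So
$|\xi^{(i)}|\le y^i\nu^{i-1}$ for all $i\ge1$. In Fa\`a di Bruno's formula, the
coefficient of $p^{(m-j)}$ is therefore at most $S(m,m-j)y^m\nu^j$ in
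magnitude, where $S$ is the Stirling number of the second kind. The Taylor
coefficients of $e^h-1$ are bounded by those of $h/(1-h/2)$, which gives
\[
S(m,m-j)\le\frac{m!}{2^j(m-j)!}\binom{m-1}j
\le\frac{m-j}m\cdot\frac{(m^2/2)^j}{j!}.
\]
Summing over $j$ gives the bound $A(n^2y/\sigma)^m\exp(m^2\nu\sigma/(2n^2))$.
Finally, $n^2/\nu\ge\max(\lambda,\sigma)^2$ by \eqref{eq:basic}.
\end{proof}

\begin{thm}\label{thm:main}
If $m\ge1$ and both \eqref{eq:H1} and \eqref{eq:H2} hold, then
\[
\max_{-1\le x\le1}\Lambda_m(x)=\Lambda_m(\pm1)=a^m\tau^{(m)}(a).
\]
This number lies between $e^{-3m^3/(2\lambda^2)}$ and $1$ times
$(a\cot a)^m\,T_n^{(m)}(1)$.
\end{thm}

\begin{proof}
The last statement is Lemma \ref{lem:size}. Since $T_n$ is admissible, it
remains to prove that $\rho=|f^{(m)}(t)|/\tau^{(m)}(a)\le1$ for $0\le t\le a$.
Lemma \ref{lem:near} does so for $\sigma\le m$.

\emph{The case $m=1$.} Here $\lambda>13$ and
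$\rho^2\le(1+\sigma^2/\lambda^2)|p'|^2/n^4$. For $1\le\sigma\le2$,
\eqref{eq:mid} gives $\rho^2\le\frac34(1+4/\lambda^2)^2<1$. For
$2\le\sigma\le\lambda^2/2$, \eqref{eq:HF} gives
$\rho^2\le1/\sigma+\sigma/\lambda^2\le1$. For $\sigma\ge\lambda^2/2$,
\eqref{eq:far} and \eqref{eq:Leb} give
\[
\rho^2\le\left(1-\frac1{2\lambda}\right)^2\left(1+\frac4{\lambda^2}\right)<1.
\]

In the remaining cases we use $(2m-1)!!\le\sqrt2\,(2m/e)^m$ and
\[
\delta=\frac m\lambda\le0.3003\,\frac m{m+3}.
\]

\emph{The case $m\ge2$, $m\le\sigma\le\lambda$.} Because $k^2/(2k-1)$ increases
with $k$, \eqref{eq:mid} shows that Lemma \ref{lem:chain} applies with
$A^2=3\sigma^2(1+\sigma^2/n^2)/(4(2m-1))$. By \eqref{eq:basic},
\[
\left(1+\frac{\sigma^2}{n^2}\right)^{1/2}\left(\frac yc\right)^m
\le\exp\left(\frac{m\sigma^2}{2\lambda^2}\right).
\]
Dividing by \eqref{eq:lower}, we get
\[
\rho\le(2m-1)!!\sqrt{\frac3{4(2m-1)}}\;e^{1.9m\delta^2}J(\sigma),\qquad
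J(\sigma)=\sigma^{1-m}\exp\left(\frac{m\sigma^2+m^2\sigma}{2\lambda^2}\right).
\]
The function $\log J$ is convex, and
\[
\frac{J(\lambda)}{J(m)}=\delta^{m-1}e^{m(1/2+\delta/2-\delta^2)}
\le(\delta e^{9/8})^{m-1}<1.
\]
So $J(\sigma)\le J(m)=m^{1-m}e^{m\delta^2}$, and
$\rho\le\sqrt m\,(2/e)^me^{2.9m\delta^2}$. Consequently
\[
\log\rho\le\tfrac12\log m-0.306\,m+0.262\,\frac{m^3}{(m+3)^2}.
\]
For $m=2,3,4$ the right side is less than $-0.17$. For $m\ge5$ we have
$m^3/(m+3)^2\le m-3$, so the right side is at most
$\frac12\log m-0.044\,m-0.786$. This is negative, because
$\frac12\log m-0.044\,m<0.72$ for all $m>0$.

\emph{The case $m\ge2$, $\sigma\ge\lambda$.} By \eqref{eq:far} and
\eqref{eq:Leb}, Lemma \ref{lem:chain} applies with $A=1.1\lambda$. By
\eqref{eq:basic}, $y/(c\sigma)\le\sqrt2/\lambda$. Therefore
\[
\rho\le1.1\sqrt2\,\lambda
\left(2\sqrt2\,\delta\,e^{-1+\delta/2+1.9\delta^2}\right)^m
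\le2.25\,m\,(1.44\,\delta)^{m-1}.
\]
This is less than $0.8$ for $m=2,3$. For $m\ge4$ it is at most
$2.25\,m\,(0.433)^{m-1}<0.8$.
\end{proof}

\section{Choice of the mapping parameter}

Theorem \ref{thm:main} limits how close $\alpha$ may be to $1$. We first show
that some limit of this size is necessary. The next lemma shows that the
derivatives $\tau^{(k)}(a)$ cannot stay nonnegative much beyond the order
$\varphi^{-5/2}\lambda$.

\begin{lem}\label{lem:negative}
Fix $\kappa>\varphi^{-5/2}$. Let $\lambda$ be a sufficiently large integer,
$n=\lambda^2$, $\cos a=1/\lambda$, and $M=\lfloor\kappa\lambda\rfloor$. Then
one of $b_1,\ldots,b_M$ is negative.
\end{lem}

\begin{proof}
Suppose that $b_1,\ldots,b_M\ge0$ along a sequence $\lambda\to\infty$. Then
$c\to0$ and $nc/\lambda\to1$. Put $t=a+c\zeta$, and define functions of $\zeta$
by
\[
V=c^2T_n'(\xi)=\sum_kd_k\zeta^k,\qquad Y=\frac{\xi'(t)}c,\qquad
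Z=\frac{\xi^2-1}{c^2}.
\]
The chain rule and Chebyshev's differential equation give
\begin{equation}\label{eq:system}
\frac{d\tau}{d\zeta}=YV,\qquad Z\,\frac{dV}{d\zeta}=Y(n^2c^2\tau-\xi V).
\end{equation}
We have $Z(0)=0$, and $Y\to1-\zeta$, $Z\to2\zeta-\zeta^2$, $\xi\to1$ locally
uniformly in the plane. In particular, the $j$-th Taylor coefficients of these
three functions are $O(2^{-j})$, uniformly in $\lambda$.

With $h=c\zeta$, the function
\[
\frac{1-\zeta}Y=\sec h\left(1+\frac{(\tan h-h)/c}{1-(\tan h)/c}\right)
\]
has nonnegative Taylor coefficients. By the first equation in
\eqref{eq:system}, so does $(1-\zeta)V$ up to order $M-1$. Thus
$n^2c^2=d_0\le d_1\le\cdots\le d_{M-1}$. As a function of $t$, $V$ is
real-rooted, and Newton's inequalities give $d_k^2\ge d_{k-1}d_{k+1}$. The
ratios $d_{k-1}/d_k$, $1\le k\le M-1$, therefore form a nondecreasing sequence
in $(0,1]$.

Fix $\kappa_1\in(\varphi^{-5/2},\kappa)$ and cut the indices between
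$\kappa_1\lambda$ and $M-1$ into blocks of length
$\lfloor\sqrt\lambda\rfloor$. On one of the blocks the ratios vary by
$O(\lambda^{-1/2})$. Let $k$ be its last index. Along a subsequence,
$k/\lambda\to\kappa_0\ge\kappa_1$ and $d_{k-j}/d_k\to\beta^j$ for each fixed
$j\ge0$, with $0\le\beta\le1$.

Let $\tau_i$ be the coefficient of $\zeta^i$ in $\tau$. The first equation in
\eqref{eq:system} shows that $k\tau_{k-j}/d_k\to\beta^{j+1}(1-\beta)$ for fixed
$j$, and that this quantity is $O(j+1)$ uniformly for $0\le j\le k$. Now take
the coefficient of $\zeta^k$ in the second equation and divide by $kd_k$. By
dominated convergence,
\[
2-\beta=\kappa_0^{-2}\beta(1-\beta)^2.
\]
So $\kappa_0^2=X(1-\beta)\le\varphi^{-5}$, a contradiction.
\end{proof}

The induction in the next proof is a trigonometric form of V.~A.~Markov's lemma
that differentiation preserves the interlacing of zeros.

\begin{lem}\label{lem:alternate}
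Let $\omega_j(t)=(\xi^2-1)T_n'(\xi)/(\xi-\xi_j)$ with $\xi=\xi(t)$. If $m\ge1$
and $b_1,\ldots,b_{m+1}\ge0$, then $\omega_j^{(m)}(a)>0$ for $0\le j\le n$.
\end{lem}

\begin{proof}
We have $\omega_0=\tau'\cdot(\tan t+\alpha\sec t)$. All Taylor coefficients of
the second factor at $a$ are positive, and $b_1=cn^2>0$. Hence
$\omega_0^{(k)}(a)>0$ for $0\le k\le m$.

Fix $j\ge1$ and put $F_k=\omega_j^{(k)}/\omega_0^{(k)}$. The trigonometric
polynomial $\omega_0$ has degree $n$ and $2n$ simple real zeros per period. By
Rolle's theorem, so has each of its derivatives. Derivatives of even order are
polynomials in $\xi$, and those of odd order are $\cos t$ times polynomials in
$\xi$. So $F_k$ is a rational function of $\xi$ that is finite at infinity and
has only simple poles, all in $(-1/\alpha,1/\alpha)$.

We claim that its residues are nonpositive, so that $F_k'(t)\ge0$ for
$|t|<\pi/2$ away from the poles. This holds for
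$F_0=1-(1-\xi_j)/(\xi-\xi_j)$. Assume it for $F_k$. At a zero of
$\omega_0^{(k+1)}$ in $(-\pi/2,\pi/2)$ we have
$\omega_j^{(k+1)}/\omega_0^{(k)}=F_k'\ge0$. At the same point
$\omega_0^{(k+2)}/\omega_0^{(k)}<0$, because the logarithmic derivative of a
real-rooted function has negative slope. Thus
$\omega_j^{(k+1)}/\omega_0^{(k+2)}\le0$, which proves the claim for $F_{k+1}$.

Finally, $F_k'=(F_{k+1}-F_k)\,\omega_0^{(k+1)}/\omega_0^{(k)}$. Since
$F_0(a)=0$ and $F_0'(a)>0$, we get $0<F_1(a)\le\cdots\le F_m(a)$.
\end{proof}

\begin{thm}\label{thm:sharp}
The constants $\varphi^{5/2}$ and $2/\pi$ in Theorem \ref{thm:main} are sharp
in the following sense.
\begin{enumerate}
\item For every $0<K<\varphi^{5/2}$ and every $C$, there are $m$, $n$, $\alpha$
with $\lambda\ge Km+C$ and $\lambda\ge\frac2\pi\log n+C$ such that
$\max_{|x|\le1}\Lambda_m(x)>\Lambda_m(\pm1)$.
\item If $n$ is even and $\lambda<\frac2\pi\log(n/2)$, then
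$\Lambda_1(0)>\Lambda_1(\pm1)$.
\end{enumerate}
\end{thm}

\begin{proof}
The cardinal function $\ell_j(\xi(t))$ is a positive multiple of
$(-1)^j\omega_j(t)$, and $T_n=\sum(-1)^j\ell_j$. Therefore
\begin{equation}\label{eq:alt}
\omega_j^{(k)}(a)>0\ \text{ for all }j\quad\Longrightarrow\quad
\Lambda_k(1)=a^k\tau^{(k)}(a)>0.
\end{equation}

For the first part, choose $\kappa\in(\varphi^{-5/2},1/K)$. Apply Lemma
\ref{lem:negative} with a large integer $\lambda_1$, and let $n$, $M$, $c_1$ be
the resulting parameters. Keep $n$ and $M$ fixed and let $c$ vary. All of
$b_1,\ldots,b_M$ are positive for large $c$. So
\[
c_0=\sup\Bigl\{c:\min_{1\le k\le M}b_k(c)<0\Bigr\}
\]
is finite and exceeds $c_1$. At $c_0$ we have $b_1,\ldots,b_M\ge0$. By Lemma
\ref{lem:alternate} and continuity, \eqref{eq:alt} applies for $1\le k\le M-1$
and all $c$ near $c_0$. In particular $b_1,\ldots,b_{M-1}>0$ for such $c$. By
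the definition of $c_0$, one of these values of $c$ satisfies $c>c_1$ and
$b_M(c)<0$.

Take this $c$ and $m=M-1$. For $t$ slightly less than $a$,
\[
\Lambda_m(1)=a^m\tau^{(m)}(a)<a^m\tau^{(m)}(t)\le\Lambda_m(t/a).
\]
Since $\lambda\ge\lambda_1$, $m\le\kappa\lambda_1$, and $n=\lambda_1^2$, both
lower bounds on $\lambda$ hold if $\lambda_1$ is large.

For the second part, $\Lambda_1(1)=acn^2=an\lambda/\alpha$. For
$j\ne0,n/2,n$ we have $|\ell_j'(0)|=1/|\xi_j|$. Hence
\[
\Lambda_1(0)\ge\frac{2a}\alpha\sum_{i=1}^{n/2-1}\frac1{\sin(i\pi/n)}
\ge\frac{an}\alpha\cdot\frac2\pi\log\frac n2.\qedhere
\]
\end{proof}

We close with the customary choice \eqref{eq:balance}. With $L=\log(1/u)$, it
gives
\[
\alpha=\operatorname{sech}(L/n),\qquad c=\sinh(L/n),\qquad
\lambda=n\tanh(L/n).
\]
For $u=2^{-53}$ we have $L=36.7368\ldots$. Provided that $n\le2^{53}$,
conditions \eqref{eq:H1} and \eqref{eq:H2} then hold for $m\le4$ if $n\ge27$,
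for $m\le7$ if $n\ge66$, and for $m\le8$ if $n\ge400$. In these ranges the
largest amplification is given exactly by \eqref{eq:main}. For example,
\[
\max\Lambda_1=a\,n^2\sinh\frac Ln,\qquad
\max\Lambda_2=a^2n^2\left(\frac{n^2-1}3\sinh^2\frac Ln-1\right).
\]
If $m$ is fixed, $u\to0$, $n/L\to\infty$, and $nu\le1$, both conditions
eventually hold, and Theorem \ref{thm:main} gives
\[
\max_{-1\le x\le1}\Lambda_m(x)\sim
\frac1{(2m-1)!!}\left(\frac\pi2\,n\log\frac1u\right)^m.
\]
This proves the growth rate found in \cite{DonSol} for the operator considered
here, over the whole interval, and supplies its constant.

\end{document}
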